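# Order-Free Bidding in Truckload Markets: How Much Does the Booking Profile Matter for Advance Commitments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truckload freight can be called in two weeks before pickup, so a broker commits capacity in an order quite different from the order in which loads move. We ask how much this order matters when bids can vary. For logistic shipper and carrier responses and any downward-closed fleet constraint, we give a policy that is never told the order. Under the worst order, it comes within a factor κ of the best policy under the best order, both in revenue and in loss relative to the fluid bound. The factor depends only on the response curves, and the bound on the loss is sharp. For $N$ trucks on a fixed network, the optimal relative loss is $\Theta(N^{-2/3})$ for every booking profile. For a single terminal we find the exact constant, and it is the same for every order.

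## 1 Introduction

A carrier that promises today to move a load next week does not know which other loads it will be offered in between. Wang, Nascimento and Powell (2018) report that about half of the loads in their data were called in at least four days ahead, and they model lead times of up to fourteen days.

### 1.1 Dynamic Bidding with Advance Booking

Their work has two parts. A broker quotes one price, which a shipper and a carrier accept according to logistic curves. A fleet simulator then reproduces the *booking profile*, the distribution of lags between call-in and pickup. This pairing raises a question that they do not ask: once the broker bids well, how much does the booking profile still matter?

At fixed rates it matters a great deal. Suppose there are $n$ trucks, $n$ sure loads paying 1, and $n$ loads paying 2 that each appear with probability $1/2$. If the valuable loads are called in first, the carrier earns the fluid bound $3n/2$. If they are called in last, it faces a newsvendor problem and loses order $\sqrt n$. We show that logistic bidding rules out any such change of scale.

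### 1.2 Our Contribution

Our results are the following. 1) For any downward-closed fleet constraint, the optimal revenue and the optimal loss are given, up to a factor κ, by formulas that do not involve the order (Theorem 1). 2) On a network with travel times and empty moves, the optimal loss has order $N^{-2/3}$ under every booking order, with no logarithmic factor (Theorem 2). 3) For a single terminal, we find the leading constant of the optimal loss and prove that it does not depend on the order (Theorem 3). The response curves are known throughout; we do not study learning them.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the policy and its general guarantees. Sections 5 and 6 treat large fleets, with proofs in the appendices.

## 2 Literature Review

### 2.1 Revenue Management with Reusable Resources

Chen, Levi and Shi (2017) analyze static policies under advance reservation. The work closest to Sections 5 and 6 is Lei and Jasin (2020), whose pricing heuristics for deterministic service times and advance reservation achieve the exponent $2/3$ up to logarithmic factors. Chen, Lei and Jasin (2023) study pricing and relocation on networks with deterministic travel times.

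The same exponent appears in queues (Kim and Randhawa 2018). Balseiro, Ma and Zhang (2023) show that it is tight up to logarithms among stock-dependent policies, without advance booking. The exponent is therefore not new. We add lower bounds against all policies, matching upper bounds for all booking orders, and the exact constant.

### 2.2 Arrival Order in Online Selection

Ezra et al. (2023) compare algorithms that know the arrival order with algorithms that do not. For general value distributions, Ezra and Garbuz (2023) show that the ratio can be $O(\log\log n/\log n)$ under downward-closed constraints, and $1-\Omega(k^{-1/2})$ with $k$ units. Theorem 1 gives a curvature condition under which neither revenue nor loss is affected by more than a constant factor.

### 2.3 Entropy Methods and Non-Colliding Walks

Exponential demand gives a log-sum value function (Gallego and van Ryzin 1994), as does any control problem whose cost is a relative entropy (Todorov 2009). We use this structure as a comparison for other demand curves. Folding a moving-sum constraint into non-colliding paths is a device from scan statistics; see Shepp (1971). The entropy cost of non-collision, with its factor $\pi^2/6$, is familiar in physics (Pokrovsky and Talapov 1979, Fisher 1984). We prove the estimates that we need.

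## 3 Model of Dynamic Bidding with Advance Commitments

There is a finite set $\mathcal I$ of potential loads, each presented once. A bid $p\ge0$ on load $i$ produces a commitment with probability $f_i(p)$, independently of the past, and a commitment earns $p$. The broker may also decline.

The vector of commitments must lie in a set $\mathcal Y\subseteq\{0,1\}^{\mathcal I}$ of load sets that the fleet can cover. We assume only that $\mathcal Y$ is downward closed and contains the unit vectors. It can thus encode equipment types, domiciles and hours of service. Coverability is a property of the final set of commitments; real-time dispatch is added in Section 5.

A *booking order* is a rule for choosing the next load. It may be random and may depend on the whole past. We define two values:

- $V^+$ is the optimal expected revenue when the broker also chooses the order.
- $V^-$ is the largest expected revenue that a policy can guarantee against every order without being told the order.

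The optimal revenue under any booking profile lies between $V^-$ and $V^+$.

### 3.1 Acceptance Curves and Their Temperature

Let $\bar p_i$ maximize $pf_i(p)$, and put $\bar q_i=f_i(\bar p_i)\in(0,1)$. We assume that $f_i$ decreases strictly and continuously to zero on $[\bar p_i,\infty)$, with inverse $p_i(q)$. Define $r_i(q)=qp_i(q)$ on $(0,\bar q_i]$, with $r_i(0)=0$ and $r_i(q)=r_i(\bar q_i)$ for $q>\bar q_i$.

**Assumption 1.** Each $r_i$ is continuous, is $C^2$ on $(0,\bar q_i]$, and has $r_i'(\bar q_i)=0$. Its *temperature*
$$\tau_i(q)=-q(1-q)\,r_i''(q),\qquad 0<q\le\bar q_i,$$
lies in an interval $[c_i,C_i]\subset(0,\infty)$. We put $c=\min_i c_i$, $C=\max_i C_i$ and $\kappa=C/c$.

The model of Wang et al. (2018) satisfies this assumption. Let $f=\lambda f^cf^s$, where $f^c=\sigma(\alpha_0+\alpha_1p)$, $f^s=\sigma(\beta_0-\beta_1p)$, $\sigma$ is the logistic function, $\alpha_1\ge0$ and $\beta_1>0$. The factor $\lambda\in(0,1]$ lets a load fail to appear, which the broker observes as a refusal.

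The hazard $h=-f'/f=\beta_1(1-f^s)-\alpha_1(1-f^c)$ satisfies $0<h'\le(\alpha_1^2+\beta_1^2)/4$, and $1/\bar p\le h\le\beta_1$ for $p\ge\bar p$. Since $r'=p-1/h$, the temperature is $(1-q)(1+h'/h^2)/h$, which is bounded above and away from zero.

For a single logistic curve $f=f^s$, the temperature is $1/(\beta_1(1-q))$. If such loads share $\beta_1$ and each myopic bid $\bar p_i$ is accepted at most half the time, then $\kappa\le2$. In general, κ grows with the spread of price sensitivities.

## 4 Bidding Policy: Sampling a Plan in Booking Order

Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(q\|x)$ for its Bernoulli version. Let $P_x$ be the product law with means $x_i$. The second derivative of $\mathrm{kl}(q\|x)$ in $q$ is $1/(q(1-q))$, so temperature is the revenue given up per unit of relative entropy. Total relative entropy does not depend on the order in which coordinates are revealed, and this drives our results.

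### 4.1 The Policy

For a law $\mu$ on $\{0,1\}^{\mathcal I}$, let $q_i^\mu$ be the $\mu$-probability that coordinate $i$ equals one, given the values of the coordinates presented so far.

**Definition 1.** For $\mu$ supported on $\mathcal Y$, the policy $\pi_\mu$ builds a vector $X$ of reserved loads. When load $i$ is presented:

- If $q_i^\mu\le\bar q_i$, bid $p_i(q_i^\mu)$, declining if $q_i^\mu=0$. Set $X_i=1$ exactly when the bid is accepted.
- Otherwise bid $\bar p_i$. Set $X_i=1$ on acceptance, and with probability $(q_i^\mu-\bar q_i)/(1-\bar q_i)$ on refusal.

In both cases $X_i=1$ with probability $q_i^\mu$, and the expected revenue is $r_i(q_i^\mu)$. Every commitment is reserved, so the policy is feasible. Reserving unsold capacity is a standard device; see Balseiro et al. (2023).

**Lemma 1.** *Let a binary vector $X$ be revealed under any booking order, and let $q_i$ be the probability that $X_i=1$ given the history when $i$ is presented.*

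*(a) If $q_i=q_i^\mu$ for all $i$, then $X$ has law $\mu$.*

*(b) If $\nu$ is a law with $\nu(X)>0$ almost surely, and $x\in(0,1)^{\mathcal I}$, then*
$$\mathbb E\log\frac{\nu(X)}{P_x(X)}=\mathbb E\sum_i\big[\mathrm{kl}(q_i\|x_i)-\mathrm{kl}(q_i\|q_i^\nu)\big].\tag{1}$$

*Proof.* For (a), fix $y$. The $\mu$-probability of $y$ given the revealed values is a martingale that starts at $\mu(y)$ and ends at $\mathbf 1\{X=y\}$. For (b), we have $\nu(X)=\prod_i(q_i^\nu)^{X_i}(1-q_i^\nu)^{1-X_i}$ for every realized order. Take logarithms and condition each term on its history. ∎

Taking $\nu$ to be the law $\mu$ of $X$ gives
$$\mathbb E\sum_i\mathrm{kl}(q_i\|x_i)\ge \mathrm{KL}(\mu\|P_x),\quad\text{with equality under }\pi_\mu.\tag{2}$$

**Lemma 2.** *The value $V^+$ is attained by an order and a policy that always declines or bids $p_i(q_i)$ with $q_i\le\bar q_i$. The same holds for the optimal policy under a fixed order.*

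*Proof.* Use backward induction on the set of remaining loads and the set of commitments. By downward closure, an extra commitment lowers the value-to-go by some $\delta\ge0$. The bid maximizes $f_i(p)(p-\delta)$. A bid $p<\bar p_i$ is dominated by $\bar p_i$ if $f_i(p)\ge\bar q_i$, and by $p_i(f_i(p))$ otherwise. ∎

We write $\mu^*$ for the law of the commitments under the pair attaining $V^+$.

### 4.2 Theoretical Properties of the Policy

Fix any $x$ with $0<x_i\le\bar q_i$. Put $w_i=r_i'(x_i)$ and $D_i(q)=r_i(x_i)+w_i(q-x_i)-r_i(q)$. A policy as in Definition 1 or Lemma 2 has revenue $V=\mathbb E\sum_ir_i(q_i)$, so
$$\sum_ir_i(x_i)-V=\mathbb E\,[w\cdot(x-X)]+\mathbb E\sum_iD_i(q_i).\tag{3}$$
Integrating Assumption 1 twice from $x_i$ gives
$$D_i\le C_i\,\mathrm{kl}(\cdot\|x_i)\ \text{ on }[0,1],\qquad D_i\ge c_i\,\mathrm{kl}(\cdot\|x_i)\ \text{ on }[0,\bar q_i].\tag{4}$$
Let $F_\tau(\mu)=\mathbb E_\mu[w\cdot(x-X)]+\tau\,\mathrm{KL}(\mu\|P_x)$. By (2)–(4), under every order,
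$$\sum_ir_i(x_i)-V^+\ge F_c(\mu^*),\qquad \sum_ir_i(x_i)-V(\pi_\mu)\le F_C(\mu).\tag{5}$$

The *fluid bound* is $U=\max\{\sum_ir_i(x_i):x\in\operatorname{conv}\mathcal Y\}$. By downward closure it has a maximizer $x\le\bar q$. This maximizer is positive because $r_i'(0+)=\infty$. For this $x$, define
$$G(\tau)=-\tau\log\sum_{y\in\mathcal Y}P_x(y)\,e^{-w\cdot(x-y)/\tau},\qquad Z=\sum_{y\in\mathcal Y}\prod_i\Big(\frac{\bar q_i}{1-\bar q_i}\Big)^{y_i}.$$

**Theorem 1 (Insensitivity to the Booking Order).** *Under every booking order, the revenue $V$ of $\pi_{\mu^*}$ satisfies*
$$V\ge V^+/\kappa\qquad\text{and}\qquad U-V\le\kappa\,(U-V^+).$$
*Moreover,*
$$c\log Z\le V^-\le V^+\le C\log Z,$$
$$G(c)\le U-V^+\le U-V^-\le G(C)\le\kappa\,G(c).$$

*Proof.* Optimality of $x$ gives $w\cdot(x-y)\ge0$ on $\mathcal Y$. Hence $F_C\le\kappa F_c$ for laws on $\mathcal Y$. By the Gibbs variational principle, $G(\tau)$ is the minimum of $F_\tau$ over these laws. All claims about $U$ now follow from (5).

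For the revenue, let $\eta_i(q)=\mathrm{kl}(0\|\bar q_i)-\mathrm{kl}(q\|\bar q_i)$. Both $r_i$ and $\eta_i$ vanish at $0$ and have zero derivative at $\bar q_i$, and $r_i''=\tau_i\eta_i''$. Thus $c\eta_i\le r_i\le C\eta_i$ on $[0,\bar q_i]$. The first inequality persists on $[\bar q_i,1]$, where $r_i$ is constant and $\eta_i$ decreases.

Put $W(\mu)=\sum_i\mathrm{kl}(0\|\bar q_i)-\mathrm{KL}(\mu\|P_{\bar q})$. By (2), $V^+\le CW(\mu^*)$ and $V(\pi_\mu)\ge cW(\mu)$. The maximum of $W$ over laws on $\mathcal Y$ is $\log Z$, attained at $P_{\bar q}(\cdot\mid\mathcal Y)$. ∎

The remaining effect of the order has a definite direction. Hotter loads, which are the less price-sensitive ones, should be booked first.

**Proposition 1 (Who Should Book First).** *Suppose that loads $i$ and $j$ are adjacent in a fixed order and $c_i\ge C_j$. For every $\mathcal Y$, presenting $i$ first gives at least as much optimal revenue as presenting $j$ first.*

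*Proof.* Take the optimal policy with $j$ first and condition on the history before the pair. Let $\mu$ be the law of $(X_i,X_j)$, with means $m_i,m_j$ and mutual information $I$. By (4), the pair earns at most $r_i(m_i)+r_j(m_j)-c_iI$. With $i$ first, $\pi_\mu$ reproduces the same law and earns at least $r_i(m_i)+r_j(m_j)-C_jI$. (If a mean is zero, then $I=0$ and both bounds are immediate.) Afterwards, follow the original policy, treating reservations as commitments. ∎

**Proposition 2 (Sharpness).** *For any $0<c<C$, the factor κ in the loss bound cannot be lowered under Assumption 1, even when comparing two fixed orders known to the broker.*

*Proof.* Take $2n$ loads, of which any $n$ can be covered. Let $p_i(q)=1+\tau_iH(q)/q$, where $H$ is binary entropy. The temperature is then the constant $\tau_i$. Choose $\tau_i=C$ for $n$ hot loads and $\tau_i=c$ for $n$ cold loads. The fluid solution has $x_i=1/2$ and $w_i=1$. Let $b$ be the Binomial$(n,1/2)$ mass function.

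If the hot loads come first, use $q_i=1/2$ on them, obtaining $B$ commitments. Then sample a uniform set of $n-B$ cold loads by Definition 1. By (2)–(4), the loss is at most $-c\,\mathbb E\log b(n-B)=\frac c2\log n+O(1)$.

If the cold loads come first and leave $k$ trucks, the same relations bound the conditional loss below by
$$-C\log\sum_{j\le k}b(j)e^{-(k-j)/C}\ge\frac C2\log n-O(1).$$
Let $n\to\infty$. ∎

### 4.3 The Policy as a Stochastic Lookahead

Take $\mu=P_{\bar q}(\cdot\mid\mathcal Y)$, which earns at least $c\log Z\ge V^+/\kappa$. Simulate each future load $j$ independently with probability $\bar q_j$, conditional on the simulated and committed loads being coverable. Let $\rho_i$ be the probability that the current load can be covered as well. The odds of $q_i^\mu$ are $\rho_i$ times the odds of $\bar q_i$. For a single logistic curve, the bid is therefore
$$\bar p_i+\beta_1^{-1}\log(1/\rho_i).$$
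Wang et al. (2018) compare a related coverage probability with a threshold. Here it enters as a surcharge, and the simulation needs no booking profile.

## 5 Model of a Large Fleet on a Network

Fix a strongly connected directed graph with lane set $\mathcal E$, with loops allowed. Lane $e$ runs from $e^-$ to $e^+$ and takes $nd_e$ periods, where $d_e$ is a positive integer. For each lane $e$ and period $t\le T$ there is one potential load $(e,t)$, with curve $f_e$. There are $N=\lfloor an\rfloor$ trucks, whose initial positions the carrier chooses. A truck may wait, or travel any lane loaded or empty.

The fluid revenue per period is
$$R=\max\Big\{\sum_er_e(z_e):\ z\ge0\text{ is a circulation},\ \sum_ed_ez_e\le a\Big\}.\tag{6}$$
We assume that trucks are scarce, meaning $R<\sum_er_e(\bar q_e)$. The long-run losses under the best and worst orders are
$$\underline{\mathcal L}_n=\liminf_{T\to\infty}(R-V^+/T),\qquad\overline{\mathcal L}_n=\limsup_{T\to\infty}(R-V^-/T).$$

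**Theorem 2 (Optimal Loss on a Network).** *There are constants $K_1,K_2>0$ such that, for all large $n$,*
$$K_1n^{-2/3}\le\underline{\mathcal L}_n\le\overline{\mathcal L}_n\le K_2n^{-2/3}.$$
*The lower bound allows trucks to be dispatched in hindsight. The upper bound is attained by a policy whose dispatch in period $t$ uses only the reservations for period $t$.*

The plan keeps each lane's cumulative count within about $n^{1/3}$ of a straight line. Lanes are priced separately, and each bid comes from a forward–backward recursion with $O(n^{1/3})$ states per period. The proof is in Appendix A.

## 6 Case Study: A Single Terminal

Let the network be one loop with $d=1$, so that every load is a round trip of $n$ periods. There are $N=\lfloor xn\rfloor$ trucks, where $0<x<\bar q$, and $R=r(x)$. This is the basic reusable-resource model with deterministic service times.

**Theorem 3 (Exact Loss for Every Booking Order).** *Under Assumption 1,*
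$$\lim_{n\to\infty}n^{2/3}\underline{\mathcal L}_n=\lim_{n\to\infty}n^{2/3}\overline{\mathcal L}_n=\frac12\Big(3\pi\,x(1-x)\,r'(x)\Big)^{2/3}|r''(x)|^{1/3}.$$

Booking at the moment of pickup, booking with random lags, and booking in an adversary's order thus have the same optimal loss to first order.

To see where the constant comes from, cut time into rows of length $n$. The cumulative counts in successive rows behave as walks that may not collide, and their spacing is the number of idle trucks. A spacing $\ell$ costs $r'(x)\ell/n$ per period in unused capacity. Keeping the walks apart costs $\pi^2x(1-x)/(6\ell^2)$ per period in relative entropy, paid at temperature $\tau(x)$. The constant comes from minimizing the sum. Appendix B gives the proof.

## 7 Conclusion

With logistic responses, the cost of steering commitments into a coverable set is comparable to a relative entropy, which does not depend on the booking order. The booking profile therefore changes the optimal loss by at most a factor κ. For a large fleet at a single terminal it has no first-order effect.

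Two limitations remain. For general $\mathcal Y$, the conditional probabilities in Definition 1 may be hard to compute. For general networks, we have determined the order of the loss but not its constant.

## Appendix A: Proof of Theorem 2

Let $z$ solve (6). It is positive, because $r_e'(0+)=\infty$ and a positive feasible circulation exists. Put $x_e=\min(z_e,\bar q_e)$ and $w_e=r_e'(x_e)=r_e'(z_e)\ge0$.

By the Karush–Kuhn–Tucker conditions, $w_e$ equals $\gamma d_e$ plus a difference of node potentials, for some $\gamma\ge0$. Scarcity makes some $w_e$ positive, and summing around a directed cycle through that lane gives $\gamma>0$. Rescaling the potentials and using complementary slackness,
$$w_e=\gamma\big(d_e+\phi(e^+)-\phi(e^-)\big),\qquad\sum_ew_ex_e=\sum_ew_ez_e=\gamma a.\tag{7}$$
Implied constants below do not depend on $n$ or $T$.

**Upper bound.** Let $\ell=\lceil n^{1/3}\rceil$ and $\varepsilon=2|\mathcal E|(\ell+1)/(an)$. Put $x'=(1-\varepsilon)x$ and $z'=(1-\varepsilon)z$. Let $\mu$ be $P_{x'}$ conditioned on
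$$\Big|\sum_{s\le t}X_{es}-x'_et\Big|\le\ell\quad\text{for all }e\text{ and }t\le T.$$

In period $t$, send one truck along $e$ if $X_{et}=1$. Also send empty trucks along $e$ so that their cumulative number is $\lfloor(z'_e-x'_e)t\rfloor$. Cumulative departures on $e$ are then within $\ell+1$ of $z'_et$.

Since $z'$ is a circulation, cumulative departures minus arrivals at a node $u$ never exceed
$$n\sum_{e^+=u}d_ez'_e+(\ell+1)\deg(u),$$
where $\deg$ is in-degree plus out-degree. Place the integer part of this number at $u$ initially. These numbers sum to at most $an$, so $N$ trucks suffice and $\mu$ is supported on $\mathcal Y$.

By Donsker's theorem there is an $\eta>0$ with the following property for large $n$. Started anywhere in $[-\ell/2,\ell/2]$, each centered walk stays in $[-\ell,\ell]$ for $\ell^2$ steps and ends in $[-\ell/2,\ell/2]$ with probability at least $\eta$. Hence
$$\mathrm{KL}(\mu\|P_{x'})\le|\mathcal E|\,\lceil T/\ell^2\rceil\log(1/\eta).$$
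Concavity gives $\sum_er_e(x'_e)\ge(1-\varepsilon)R$. Applying (5) at $x'$, under every order,
$$TR-V(\pi_\mu)\le\varepsilon RT+O(\ell)+O(T/\ell^2).$$
Thus $\overline{\mathcal L}_n=O(n^{-2/3})$.

**Lower bound.** Attach to load $(e,t)$ the interval
$$J_{et}=\big[\,t+n\phi(e^-),\ t+nd_e+n\phi(e^+)\,\big),$$
which has length $nw_e/\gamma$. By (7), time plus $n\phi(\text{position})$ never decreases along a truck's route. Loads carried by one truck therefore have disjoint intervals. For $X\in\mathcal Y$ and all real $s$,
$$I(s):=an-\sum_{e,t}X_{et}\mathbf 1\{s\in J_{et}\}\ge0.$$
Only $O(n)$ intervals are not contained in $[0,T]$, so (7) gives
$$w\cdot(x-X)=\frac\gamma n\int_0^TI(s)\,ds+O(n).$$

Let $X$ have law $\mu^*$. Put $m=\lceil n^{2/3}\rceil$ and $k=\lfloor T/m\rfloor-1$. For an offset $s\in[0,m)$, define $\Delta_j=I(s+jm)-I(s+(j-1)m)$ for $1\le j\le k$. Since $I\ge0$, we have $\sum_{j=0}^kI(s+jm)\ge\frac12\sum_j|\Delta_j|$. Averaging over $s$, we can fix an offset for which
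$$\mathbb E\int_0^TI\ge\frac m2\sum_j\mathbb E|\Delta_j|.$$

Each $\Delta_j$ is a $\pm1$ combination of the coordinates in a set $B_j$, and each load belongs to at most two of these sets. Let $\mathrm{KL}_j$ be the relative entropy between the marginals of $\mu^*$ and $P_x$ on $B_j$. In any fixed enumeration of the loads, the chain rule and convexity give
$$\mathrm{KL}_j\le\sum_{i\in B_j}\mathbb E\,\mathrm{kl}\big(\mu^*(X_i=1\mid X_{<i})\,\|\,x_i\big).$$
Summing yields Shearer's inequality, $\sum_j\mathrm{KL}_j\le2\,\mathrm{KL}(\mu^*\|P_x)$. By (5),
$$TR-V^+\ge\sum_{j=1}^k\Big(\frac{\gamma m}{2n}\mathbb E|\Delta_j|+\frac c2\mathrm{KL}_j\Big)-O(n).$$

For large $n$, a lane with $w_e>0$ has intervals longer than $m$. It contributes at least $m$ loads to $B_j$ for all but $O(n)$ values of $j$. For those $j$, the Berry–Esseen theorem gives $P_x(|\Delta_j|\le\delta\sqrt m)\le1/4$, with $\delta>0$ fixed.

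If $\mu^*$ gives this event probability at least $1/2$, then $\mathrm{KL}_j\ge\mathrm{kl}(\frac12\|\frac14)$. Otherwise $\mathbb E|\Delta_j|\ge\delta\sqrt m/2$, and the first term is at least $\gamma\delta/4$. Each such summand is therefore bounded below by a positive constant. Divide by $T$ and let $T\to\infty$. ∎

## Appendix B: Proof of Theorem 3

Here $\mathcal Y$ consists of the sequences with at most $N$ ones in any $n$ consecutive periods. Write $P=P_x$, $w=r'(x)$, $v=x(1-x)$ and $\tau=v|r''(x)|$. Define
$$\Phi(X)=w\Big(xT-\sum_tX_t\Big),\qquad\Lambda(\tau')=\min_{\xi>0}\Big(w\xi+\frac{\pi^2\tau'v}{6\xi^2}\Big).$$
The constant in the theorem is $\Lambda(\tau)$. By (3), the loss is $\mathbb E\Phi+\mathbb E\sum_tD(q_t)$. All asymptotic notation refers to $n\to\infty$ and is uniform in $T$.

Let $M=2n+1$. Write the periods in rows of length $n$, and group the rows into blocks of $M+1$. Since $V^\pm$ are nondecreasing in $T$, we may assume that $T$ is a whole number of blocks.

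Cut the columns into $\lceil n^{1/6}\rceil$ strips whose widths $m\sim n^{5/6}$ differ by at most one. A *cell* is the intersection of a strip with the first $M$ rows of a block. In a cell, let $A_k(s)$ be the sum of the first $s$ entries of row $k$, and put
$$g_k=\max_{0\le s\le m}\big(A_k(s)-A_{k-1}(s)\big),\qquad\Gamma=\sum_{k=2}^Mg_k.$$
On all of $\{0,1\}^T$ define
$$\Phi_0=\sum_{\text{cells}}\frac{wm}n(\Gamma-m)-wn.$$

**Lemma 3.** *We have $\Phi_0\le\Phi$ on $\mathcal Y$. Changing one coordinate changes $\Phi_0$ by $O(n^{-1/6})$.*

*Proof.* One coordinate affects at most two of the $g_k$, each by at most one. This gives the second claim.

For the first, let $I_t=xn-\sum_{t-n<s\le t}X_s\ge0$, with $X_s=0$ for $s\le0$. Summing over $t$ gives $\Phi\ge\frac wn\sum_tI_t-wn$.

Let $t_0$ be the period just before row $k\ge2$ of a cell. Then $I_{t_0+s}=I_{t_0}+A_{k-1}(s)-A_k(s)$, so $I_{t_0}\ge g_k$. The sum of $I_t$ over the cell is therefore at least
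$$m\Gamma+\sum_{s=1}^m\big(A_1(s)-A_M(s)\big)\ge m(\Gamma-m).\qquad∎$$

**Lemma 4.** *For fixed $\tau'>0$,*
$$G_0(\tau'):=-\tau'\log\mathbb E_Pe^{-\Phi_0/\tau'}\ge(\Lambda(\tau')-o(1))\,n^{-2/3}T-wn.$$

*Proof.* Consider one cell and an integer $0\le g\le Mm$. Put $L_0=M\lceil n^{1/4}\rceil$ and $L=g+L_0$.

Suppose that $(g_2,\dots,g_M)$ takes a specified value with sum $g$. Set $\zeta_1=0$ and $\zeta_k=\zeta_{k-1}-g_k-1$. The walks $\zeta_k+A_k(s)$ stay strictly ordered, and their spread is at most $g+M-1+m<L$. They therefore never collide modulo $L$.

Let $Q$ be the one-step transition matrix on $M$-subsets of $\mathbb Z_L$ for independent Bernoulli$(x)$ walks killed on collision. There are at most $L^M$ gap vectors and at most $L^M$ final positions. With $\|\cdot\|$ the spectral norm,
$$P(\Gamma=g)\le L^{2M}\|Q\|^m.$$

The entries of $Q$ are the $M\times M$ minors of the circulant matrix $(1-x)\mathrm{Id}+x\,\mathrm{Shift}$. Indeed, a collision-free step either preserves the order of the walkers in $\{0,\dots,L-1\}$ or permutes them by an $M$-cycle, which is even because $M$ is odd.

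Thus $\|Q\|$ is the product of the $M$ largest singular values of the circulant. These are $(1-4v\sin^2(\pi j/L))^{1/2}$ for $|j|\le n$. Uniformly in $L\ge L_0$,
$$-\log\|Q\|\ge2v\sum_{|j|\le n}\sin^2\frac{\pi j}L=(1-o(1))\frac{\pi^2vM^3}{6L^2}.$$
Writing $L=M\xi n^{1/3}$, we obtain
$$\frac{wm}nL-\tau'm\log\|Q\|\ge(\Lambda(\tau')-o(1))\,Mm\,n^{-2/3}.$$

Replacing $L$ by $g-m$ in the first term costs $O(Mmn^{-3/4})$. The factor $L^{2M}$ and the sum over $g$ cost $O(M\log n)$ in the exponent. Both are $o(Mmn^{-2/3})$. The lemma follows because the cells are independent under $P$ and cover a fraction $M/(M+1)$ of the periods. ∎

**Lemma 5.** *There is a law $\mu$ on $\mathcal Y$ with $\mathbb E_\mu\Phi\ge0$ and*
$$\mathbb E_\mu\Phi+\tau\,\mathrm{KL}(\mu\|P)\le(\Lambda(\tau)+o(1))\,n^{-2/3}T.$$

*Proof.* Let $\xi$ attain $\Lambda(\tau)$, and put $\ell=\lceil\xi n^{1/3}\rceil$. Split $N-\ell$ among the strips into integers $J$, each within one of its proportional share. Then $x':=J/m=x+O(n^{-2/3})$.

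Let $\mathcal A$ be the following event:

- the last row of each block is empty;
- in each cell, every row sums to $J$ and every $g_k$ is less than $\ell$.

On $\mathcal A$, a window of $n$ periods ending in row $k\ge2$ of a cell contains $N-\ell+A_k(s)-A_{k-1}(s)\le N$ ones. Every other window meets at most one nonempty row. Hence $\mathcal A\subseteq\mathcal Y$.

Take $\mu=P(\cdot\mid\mathcal A)$. Then $\Phi=wT(\ell+O(1))/n$ on $\mathcal A$, and $\mathrm{KL}(\mu\|P)=-\log P(\mathcal A)$. The empty rows contribute $O(T/n)$ to the latter.

In one cell, changing the Bernoulli parameter from $x$ to $x'$ changes the log-probability of the event by $Mm\,\mathrm{kl}(x'\|x)=O(Mmn^{-4/3})$. The event says that the walks $-k\ell+A_k(s)$ never meet and that each advances by $J$.

By the Lindström–Gessel–Viennot lemma (Lindström 1973, Gessel and Viennot 1985), the probability that such walks reach prescribed ordered endpoints without meeting is the determinant of their single-walk transition probabilities. Here it is $\det B$, where
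$$B_{jk}=b\big(J+(j-k)\ell\big)$$
and $b$ is the Binomial$(m,x')$ mass function.

The Toeplitz matrix $B$ has symbol
$$\varphi(\theta)=\sum_kb(J+k\ell)e^{ik\theta}=\frac1\ell\sum_\omega\psi(\omega),\qquad\psi(\omega)=e^{-iJ\omega}(1-x'+x'e^{i\omega})^m.$$
The last sum runs over the $\ell$ points $\omega\in[-\pi,\pi)$ with $\ell\omega\equiv\theta\pmod{2\pi}$.

Since $m/\ell^3\to0$, Taylor expansion gives $\psi(\omega)=(1+o(1))e^{-mv\omega^2/2}$ uniformly for $|\omega|\le2\pi/\ell$. These terms therefore have positive real part. As $|\psi|$ decreases in $|\omega|$, every other term has modulus at most $2e^{-2\pi^2mv/\ell^2}$. Because $m/\ell^2$ has order $n^{1/6}$, their total is negligible beside the term $\omega=\theta/\ell$. For large $n$,
$$\operatorname{Re}\varphi(\theta)\ge\frac1{2\ell}\,e^{-mv\theta^2/(2\ell^2)},\qquad|\theta|\le\pi.$$

The symmetric part $S$ of $B$ has symbol $\operatorname{Re}\varphi$, so it is positive definite. Since $S^{-1/2}(B-S)S^{-1/2}$ is real and skew-symmetric, $\det B\ge\det S$ (the Ostrowski–Taussky inequality).

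Each eigenvalue of $S$ is an average of $\operatorname{Re}\varphi$ against a probability density $|\hat u(\theta)|^2/2\pi$, where $\hat u$ is the Fourier series of a unit eigenvector. Over an orthonormal eigenbasis these densities sum to $M/2\pi$. Jensen's inequality gives Szegő's bound,
$$\log\det S\ge\frac M{2\pi}\int_{-\pi}^\pi\log\operatorname{Re}\varphi\,d\theta\ge-M\log(2\ell)-\frac{\pi^2vMm}{6\ell^2}.$$
Summing over cells gives $\mathrm{KL}(\mu\|P)\le T\big(\pi^2v/(6\ell^2)+o(n^{-2/3})\big)$, which proves the lemma. ∎

**Proof of Theorem 3.** It remains to show that only the temperature at $x$ matters, whatever the order. Fix $0<\tau_1<\tau<\tau_2$. Choose $\delta>0$ such that
$$\tau_1\mathrm{kl}(q\|x)\le D(q)\le\tau_2\mathrm{kl}(q\|x)\qquad\text{for }|q-x|\le\delta.$$
Let $\nu_{\tau'}$ be the law proportional to $Pe^{-\Phi_0/\tau'}$. By Lemma 3, the log-odds of any coordinate under $\nu_{\tau'}$, given any set of other coordinates, are within $O(n^{-1/6})$ of the log-odds of $x$.

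*Lower bound.* Take $\nu=\nu_{\tau_1}$. The difference
$$\mathrm{kl}(q\|x)-\mathrm{kl}(q\|q_t^\nu)=q\log\frac{q_t^\nu}x+(1-q)\log\frac{1-q_t^\nu}{1-x}$$
is at most $\mathrm{kl}(q\|x)$, and it is also $O(n^{-1/6})$. Since $D$ is bounded away from zero for $|q-x|>\delta$, the difference is at most $D(q)/\tau_1$ for every $q$ once $n$ is large.

Apply (1) and Lemma 3 to the pair attaining $V^+$:
$$Tr(x)-V^+\ge\mathbb E\Phi_0+\tau_1\mathbb E\log\frac{\nu(X)}{P(X)}=G_0(\tau_1).$$
Lemma 4 gives $\liminf_n n^{2/3}\underline{\mathcal L}_n\ge\Lambda(\tau_1)$.

*Upper bound.* Take $\nu=\nu_\tau$, and take $\mu$ from Lemma 5. Lemmas 3–5 give
$$\tau\,\mathrm{KL}(\mu\|\nu)=\tau\,\mathrm{KL}(\mu\|P)+\mathbb E_\mu\Phi_0-G_0(\tau)\le o(n^{-2/3})T+wn.$$
For $|q-x|>\delta$ and large $n$, Pinsker's inequality gives $\mathrm{kl}(q\|q_t^\nu)\ge\delta^2/2$. With $K=2\delta^{-2}\max_{[0,1]}D$, it follows that
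$$D(q)\le\tau_2\,\mathrm{kl}(q\|x)+K\,\mathrm{kl}(q\|q_t^\nu)\quad\text{for all }q\in[0,1].$$
Under $\pi_\mu$ and any order, (1) and (2) give $\mathbb E\sum_t\mathrm{kl}(q_t\|q_t^\nu)=\mathrm{KL}(\mu\|\nu)$. Hence
$$Tr(x)-V(\pi_\mu)\le\mathbb E_\mu\Phi+\tau_2\,\mathrm{KL}(\mu\|P)+K\,\mathrm{KL}(\mu\|\nu).$$
Therefore $\limsup_n n^{2/3}\overline{\mathcal L}_n\le(\tau_2/\tau)\Lambda(\tau)$. Letting $\tau_1,\tau_2\to\tau$ completes the proof. ∎
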